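\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Selfish Grading Has a Better Worst Case than Honest Grading:\\
Early Offers in Matching Markets with Uniform Abilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppressed grades hide information from employers. Honest grades can push employers to hire before any grades exist. We ask how schools should grade when early offers cannot be forbidden. We use the two-stage continuum model of Beyhaghi, Dikkala and Tardos, with finitely many school types, uniform aggregate abilities, and welfare equal to ability times job quality. If schools grade selfishly, every equilibrium is within a factor $3\sqrt3/(3\sqrt3-1)<1.239$ of the optimum. This is nearly the best possible guarantee: no grading policy achieves a factor below $(1+\sqrt2)/2>1.207$ in all markets, even if it is tailored to the market. Requiring honest grades is strictly worse in the worst case. Its price of anarchy lies between $1.32$ and $1.35$, where the previous bounds were $1.22$ and $2$. Finally, for identical schools that share one policy chosen without knowledge of the jobs, we find the best guarantee exactly. Honest grading gives $4-2\sqrt2\approx1.172$. The optimal value is about $1.078$, and it is approached by giving the middle $46\%$ of the class a single grade.
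\end{abstract}

\section{Introduction}

Consider a regulator who wants the ablest graduates to reach the best jobs, but who cannot stop employers from hiring early. The regulator has three ways to treat transcripts:
\begin{itemize}
\item require every school to report abilities honestly,
\item prescribe some coarser grading policy,
\item let each school grade in whatever way places its own students best.
\end{itemize}
Without early offers, the first option is optimal. With them, the choice is less clear. An honest transcript makes waiting a gamble for the student. If the gamble is unfavorable, she signs before graduation and her transcript is never used.

Ostrovsky and Schwarz \cite{OS} discovered this tension and showed that equilibrium grading removes the incentive to contract early. Beyhaghi, Dikkala and Tardos \cite{BDT} bounded the welfare lost to strategic grading, and the welfare lost to early offers under a given grading policy. They take the policy as an input, and their bounds for honest and for strategic grading overlap. Here we treat the policy as a choice, and ask which of the three options gives the best guarantee.

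\medskip\noindent{\bf Our results}\\
Throughout, aggregate abilities are uniform, there are finitely many school types, and a student of ability $a$ in a job of quality $q$ contributes $aq$ to welfare.

In Section~\ref{sec:general} we show that no choice of policies guarantees a ratio of optimal to equilibrium welfare below $(1+\sqrt2)/2\approx1.207$. This holds even if the regulator knows the whole market and selects the equilibrium.

In Section~\ref{sec:strategic} we show that selfish grading comes within $2.6\%$ of this limit. An equilibrium exists, nobody contracts early when schools best respond, and every equilibrium has ratio at most $3\sqrt3/(3\sqrt3-1)<1.239$. The bounds in \cite{BDT} are $1.36$ for connected equilibria and $2$ for all equilibria. We do not assume connectedness.

In Section~\ref{sec:honest} we show that honest grading with early offers has price of anarchy between $1.32$ and $1.35$, narrowing the range $[1.22,2]$ of \cite{BDT}. So there is a market in which every selfish equilibrium yields over $6\%$ more welfare than an equilibrium under mandatory honesty. We do not determine the exact constants in these three sections, but the bounds separate the two regimes.

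In Section~\ref{sec:identical} we give an exact answer for identical schools that use one policy, fixed before the job distribution is known. Honest grading has price of anarchy $4-2\sqrt2\approx1.172$, closing the range $[1.11,4/3]$ of \cite{BDT}. The infimum over all policies is the root $\rho^*\approx1.078$ of $\rho^3=16(\rho-1)$. It is approached by reporting both ends of the class honestly and giving the middle one grade just above the mean.

\medskip\noindent{\bf Related work}\\
The grading game is due to Ostrovsky and Schwarz \cite{OS}. The two-stage game and the welfare measure that we use come from \cite{BDT}. Roth and Xing \cite{RX} document unraveling in many markets. Yenmez \cite{Y} studies the subsidy that a clearinghouse needs to prevent it. Our regulator can use only information.

Grading is a form of Bayesian persuasion \cite{KG}. The deviation in Section~\ref{sec:strategic}, which pools as many top students as a target grade allows, is standard in that literature. Banerjee, Munagala, Shen and Wang \cite{BMSW} use deviations built from top quantiles to prove a constant price of anarchy when competing candidates disclose information to one selector. Agrawal, Feng and Tang \cite{AFT} design quality disclosure policies with optimal worst-case ratios. Neither model has early contracts.

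\section{Preliminaries}\label{sec:prelim}

\paragraph{Students, schools and jobs}
A unit mass of students has abilities uniform on $[0,1]$. They attend infinitesimal schools of finitely many types. Type $i$ has mass $\lambda_i>0$, ability distribution $F_i$, and mean $m_i$. Since $\sum_i\lambda_iF_i$ is uniform, each $F_i$ has a bounded density. There is a unit mass of jobs. The job of rank $t\in[0,1]$ has quality $q(t)$, where $q$ is continuous and strictly increasing, $q(0)=0$ and $q(1)=1$. Everyone is risk neutral, and we ignore sets of measure zero.

\paragraph{Grading policies}
A policy gives each student a possibly random grade, which we identify with the mean ability of the students in her school who receive it. \emph{Honest} grading makes the grade equal to the ability. The set $K_i$ of grade distributions available to type $i$ consists of the distributions below $F_i$ in the convex order \cite{S}. It is convex and weakly compact. Schools of one type use the same policy; different policies can be modeled by splitting a type.

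\paragraph{Welfare}
The \emph{rank} of a student is the rank of her job. Let $x(t)$ be the expected ability, at the time of hiring, of the student of rank $t$. Then $\E[a\mid t]=x(t)$ and $\int_0^1x=\frac12$. The welfare and the optimal welfare are
\[
W=\int_0^1q(t)x(t)\,dt,\qquad \OPT=\int_0^1q(t)\,t\,dt .
\]
The price of anarchy is the supremum of $\OPT/W$ over the markets and equilibria in question.

\paragraph{The grading game}
The types choose $G_i\in K_i$, and students are matched in order of grade, with random tie breaking. Let $G=\sum_i\lambda_iG_i$. Grade $y$ earns $Q(y)$, the average of $q$ over $[G(y-),G(y)]$; this is $q(G(y))$ if $y$ is not an atom. The profile is a \emph{grading equilibrium} if each $G_i$ maximizes $\int Q\,dG'$ over $G'\in K_i$, with $Q$ held fixed.

\paragraph{The early contracting game}
Now the policies $G_i$ are fixed and public. In the first stage some students sign contracts. Nobody yet knows anything about a student except her school, so a signer of type $i$ has ability distribution $F_i$ and expected ability $m_i$. In the second stage the remaining students are matched to the remaining jobs in order of grade, with random tie breaking. A nondecreasing function $Q:[0,1]\to[0,1]$ gives the expected job quality of a student who waits and receives grade $y$. The value of waiting is $v_i=\int Q\,dG_i$.

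\begin{definition}[following \cite{BDT}]
An outcome and its function $Q$ form an \emph{equilibrium} if:
\begin{enumerate}
\item[(E1)] $x$ is nondecreasing, and $Q(y)\ge q(t)$ whenever $y>x(t)$;
\item[(E2)] every signer of type $i$ has a job of quality at least $v_i$;
\item[(E3)] if some students of type $i$ wait, then $q(t)\le v_i$ whenever $x(t)<m_i$.
\end{enumerate}
\end{definition}

Condition (E1) says that better jobs get better students and that no employer could do better by waiting. We impose it also at grades that no waiting student receives. Condition (E2) says that signers do not prefer to wait. Condition (E3) rules out further early offers.

\section{General Grading Policies}\label{sec:general}

We first show a limit on what any regulator can guarantee. As in the lower bound example of \cite{BDT}, one school type has the best and the worst students.

\begin{theorem}\label{thm:any}
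For every $\epsilon>0$ there is a market in which, for all grading policies, every equilibrium of the early contracting game has $\OPT/W\ge\frac{1+\sqrt2}{2}-\epsilon$.
\end{theorem}

\begin{proof}
Let $u=\sqrt2-1$ and $\theta=(1+u^2)/2$. Type $L$ has the students with abilities in $[\theta-u,\theta]$, and type $H$ has all the others. The total ability in $H$ is $\frac12-u\theta+\frac{u^2}2=\theta(1-u)$, so its mean is $\theta$. For small $\delta>0$, take $q\le\delta^2$ on $[0,u+\delta]$ and $q\ge1-\delta^2$ on $[u+2\delta,1]$.

Suppose that $x(t)<\theta$ for some $t>u+2\delta$. By (E1), every signer from $H$ has a job of quality at least $q(t)$. By (E3), the waiting students from $H$ get at least $q(t)$ on average, whatever policies their schools use. So the jobs of $H$ have total quality at least $(1-u)(1-\delta^2)$. This is impossible, since all jobs together have total quality at most $1-u-\delta+\delta^2$.

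Students from $L$ have expected ability below $\theta$, so all ranks above $u+2\delta$ belong to $H$. Hence $W\le\theta(1-u)+\delta+\delta^2$. As $\delta\to0$ we have $\OPT\to(1-u^2)/2$, so the ratio is in the limit at least $(1+u)/(1+u^2)=(1+\sqrt2)/2$.
\end{proof}

\section{Fully Strategic Grading}\label{sec:strategic}

The main result of this section is that selfish schools nearly reach this limit.

\begin{theorem}\label{thm:selfish}
With uniform aggregate abilities, every grading equilibrium satisfies
\[
W\ge\Bigl(1-\frac1{3\sqrt3}\Bigr)\OPT .
\]
The price of anarchy of the grading game lies between $\frac{1+\sqrt2}2$ and $\frac{3\sqrt3}{3\sqrt3-1}$.
\end{theorem}

The next lemma shows that the theorem also describes selfish schools when early offers are allowed. Part (b) is the observation of Ostrovsky and Schwarz \cite{OS}. The proof is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:basic}
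\textup{(a)} A grading equilibrium exists, and in every grading equilibrium $G$ has no atoms.

\textup{(b)} Under the policies of a grading equilibrium, the outcome in which everyone waits is an equilibrium of the early contracting game.

\textup{(c)} Suppose that in an equilibrium of the early contracting game each $G_i$ maximizes $\int Q\,dG'$ over $K_i$. Then everyone waits, and the policies form a grading equilibrium.
\end{lemma}

For $t\in(0,1)$ define
\[
P(t)=\int_0^tq,\qquad r(t)=t-\frac{P(t)}{q(t)},\qquad D(t)=\int_0^t\bigl(x(t)-x(s)\bigr)\,ds .
\]
Thus $r(t)\in[0,t]$ measures how far the jobs below rank $t$ fall short of $q(t)$, and $D(t)$ measures how far the grades fall short of $x(t)$. The key lemma says that a large gap in jobs requires a large gap in grades. Otherwise schools could lift most of their lower students to grade $x(t)$ by giving up on a few.

\begin{lemma}\label{lm:promote}
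In a grading equilibrium, $D(t)\ge r(t)^2/2$ for all $t\in(0,1)$.
\end{lemma}

\begin{proof}
Let $y=x(t)$. Since $G$ has no atoms, $Q(y)=q(t)$, and the students with grade below $y$ have mass $t$. Call them \emph{low}.

Fix a type. Consider the integral of $a-y$ over its low students with ability $a>b$. This is continuous in $b$, nonpositive at $b=0$, and nonnegative at $b=y$. Choose $b\le y$ at which it vanishes. A school can then \emph{promote} its low students with $a>b$ to grade $y$, give its other low students a separate grade, and leave all other grades unchanged. This deviation cannot be profitable. So the jobs of the type's low students have total quality at least $q(t)$ times the promoted mass.

Let $k$ be the mass of low students, over all types, who are not promoted. Summing over types gives $P(t)\ge q(t)(t-k)$, that is, $k\ge r(t)$.

The integral of $y-a$ is $D(t)$ over all low students and zero over the promoted ones. So it is $D(t)$ over the remaining mass $k$. These students have abilities at most $y$, with density at most one. Therefore $D(t)\ge k^2/2$.
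\end{proof}

To turn this into a welfare bound we use an identity for the Hardy averaging operator. It is a form of the classical fact that the identity minus this operator is an isometry \cite{BHS}.

\begin{lemma}\label{lm:identity}
For every outcome, $\displaystyle W=\frac{P(1)}2+\int_0^1\frac{D(t)\,q(t)\,r(t)}{t^2}\,dt$.
\end{lemma}

\begin{proof}
Let $X(t)=\int_0^tx$. Then $D=tx-X$ and $qr=tq-P$. Almost everywhere,
\[
\frac{(tx-X)(tq-P)}{t^2}=qx-\Bigl(\frac{PX}{t}\Bigr)'.
\]
Integrate, using $X(1)=\frac12$ and $P(t)X(t)/t\to0$ as $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selfish}]
The optimal assignment has $x(t)=t$ and $D(t)=t^2/2$. Apply Lemma~\ref{lm:identity} to it and to the equilibrium, and write $z=r(t)/t\in[0,1]$. By Lemma~\ref{lm:promote},
\[
\OPT-W=\int_0^1\Bigl(\frac{t^2}2-D\Bigr)\frac{qr}{t^2}\,dt
\le\int_0^1q(t)\,t\cdot\frac{z(1-z^2)}2\,dt\le\frac{\OPT}{3\sqrt3},
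\]
since $z(1-z^2)/2$ is largest at $z=1/\sqrt3$. The lower bound follows from Theorem~\ref{thm:any} and Lemma~\ref{lm:basic}(a,b).
\end{proof}

\section{Early Contracting with Honest Grading}\label{sec:honest}

We now suppose that every school must reveal abilities exactly.

\begin{theorem}\label{thm:honest}
With uniform aggregate abilities and honest grading, the price of anarchy of the early contracting game is at most $27/20$ and at least
\[
\frac{39-9\sqrt3+4\pi}{12(4-\sqrt3)}>1.32 .
\]
\end{theorem}

The idea of the upper bound is the following. A large loss requires many able students to hold poor jobs. But each of them raises the value of waiting at her school, and so raises the quality of the jobs that its students will accept. The next lemma counts these students. Let $h(t,\theta)$ be the mass of students with rank at most $t$ and ability above $\theta$.

\begin{lemma}\label{lm:disc}
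Let $\theta\in[0,1]$ and $c=\int_0^1(x(s)-\theta)_+\,ds$. Then $h=h(t,\theta)$ satisfies
\[
(t-h)^2+(1-\theta-h)^2\le\theta^2+2c .
\]
\end{lemma}

\begin{proof}
The total ability of ranks $[0,t]$ is $\frac12-\int_t^1x\ge\frac12-\theta(1-t)-c$. These ranks contain a mass $h$ of abilities in $(\theta,1]$ and a mass $t-h$ of abilities in $[0,\theta]$. The density is at most one, so the total is at most $h-\frac{h^2}2+\theta(t-h)-\frac{(t-h)^2}2$. Comparing the two bounds gives the claim.
\end{proof}

Integrating this inequality gives the following bound. The calculation is in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lm:threshold}
If $x$ is nondecreasing, then for every $u\in(0,1)$,
\[
\frac{27}{20}\int_u^1x-\frac{1-u^2}2\ \ge\ \frac45\int_0^{3/4}\bigl[(t-u)_+-h(t,x(u))\bigr]\,dt .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:honest}]
In an equilibrium, $q(t)\ge\E[Q(a)\mid t]$. For signers this is (E2), and a waiting student of ability $a$ gets exactly $Q(a)$. By (E1), $Q(a)\ge\int_0^1\mathbf 1[a>x(u)]\,dq(u)$. Summing over the students of rank at most $t$,
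\[
\int_0^1(t-u)_+\,dq(u)=\int_0^tq\ \ge\ \int_0^1h(t,x(u))\,dq(u).
\]
So the right side of Lemma~\ref{lm:threshold} has a nonnegative integral against $dq(u)$. The left side integrates to $\frac{27}{20}W-\OPT$, which proves the upper bound. The lower bound is the example in Appendix~\ref{app:example}.
\end{proof}

\section{A Common Policy for Identical Schools}\label{sec:identical}

In this section there is one school type, with uniform abilities. The regulator fixes one policy without knowing $q$. The price of anarchy of a policy is the supremum of $\OPT/W$ over all $q$ and all equilibria of the early contracting game.

Let $s^*\approx0.8546$ be the root in $(\frac12,1)$ of $2(1-s)(1+s)^2=1$. Put $p^*=(s^*)^2\approx0.7304$ and $\rho^*=2/(1+s^*)\approx1.0784$, so that $(\rho^*)^3=16(\rho^*-1)$. The \emph{middle pool} $M_{p,\eta}$ gives one grade to all abilities in $[1-p,p+\eta]$ and reports the others honestly.

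\begin{theorem}\label{thm:identical}
Suppose that all schools have uniform abilities and use the same policy.
\begin{enumerate}
\item[(a)] Honest grading has price of anarchy exactly $4-2\sqrt2$.
\item[(b)] For $p\in[\frac12,p^*]$, the price of anarchy of $M_{p,\eta}$ tends to $2/(1+\sqrt p)$ as $\eta\downarrow0$.
\item[(c)] Every policy has price of anarchy at least $\rho^*$.
\end{enumerate}
So the infimum over all policies is exactly $\rho^*$.
\end{theorem}

When almost everyone signs early, a student who waits gets a top job if her grade beats the school mean, and a bottom job otherwise. The middle pool improves her odds and so discourages early contracts. A wider pool also hides more, and $p^*$ balances the two effects.

We first extend the interval structure found in \cite{BDT} to general policies. Let $p\in(0,1)$ be the fraction of students with grade above $\frac12$, and let $w=1-p$. For $\alpha\in(0,1]$, let $O_\alpha$ be the following outcome. A mass $\alpha$ of students waits. Those with grade at most $\frac12$ get the ranks $[0,\alpha w]$, the other waiting students get the ranks $[1-\alpha p,1]$, and the jobs in between are filled early. The value of waiting is
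\[
V(\alpha)=\int_0^wq(\alpha v)\,dv+\int_0^pq(1-\alpha\phi)\,d\phi .
\]

\begin{lemma}\label{lm:structure}
The outcome $O_\alpha$ is an equilibrium if $q(\alpha w)=V(\alpha)$, or if $\alpha=1$ and $q(w)\le V(1)$. Such an $\alpha$ exists. If the grade $\frac12$ has probability zero, there are no other equilibrium outcomes.
\end{lemma}

\begin{proof}
The outcome $O_\alpha$ satisfies (E1) if we set $Q(y)=\sup\{q(t):x(t)<y\}$ at unused grades. For $\alpha<1$, (E2) says that $q(\alpha w)\ge V(\alpha)$. Condition (E3) follows from $q(\alpha w)\le V(\alpha)$, and is equivalent to it when the grade $\frac12$ has probability zero. Existence follows by continuity, since $q(0)=0<p=V(0+)$.

For the last claim, some students must wait. Otherwise (E1) gives $Q=1$ above $\frac12$, so waiting is worth at least $p$ and the lowest jobs violate (E2). If a mass $\alpha>0$ waits, then (E1) forces the outcome $O_\alpha$.
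\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identical}]
We prove the lower bounds here and the upper bounds in Appendix~\ref{app:proofs}. If no grade exceeds $\frac12$, the policy reveals nothing, and its price of anarchy is $2$. So assume $p\in(0,1)$.

First we make the market unravel. Let $u=1/(1+\sqrt p)$. Choose $q$ with average at most $\delta$ on $[0,\delta]$ and with $q(\delta)=p+\delta$. Let it converge, as $\delta\to0$, to $p$ on $(0,u)$ and to $1$ on $(u,1)$. Then $V(\delta/w)\le q(\delta)$, so some $O_\alpha$ with $\alpha\le\delta/w$ is an equilibrium. Its ratio tends to
\[
\frac{1-wu^2}{1-wu}=\frac2{1+\sqrt p}.
\]
This gives the lower bounds in (a) and (b), and proves (c) for $p\le p^*$.

For $p>p^*$, let $q$ approach the indicator of the top $n=s^*/(1+s^*)$ ranks. The top mass $p$ of grades has total at most $p-p^2/2$, and each of these grades exceeds $\frac12$. So the top mass $n<p$ has total at most
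\[
p-\frac{p^2}2-\frac{p-n}2=\frac{n+pw}2\le\frac{n+p^*(1-p^*)}2 .
\]
Early contracts replace some grades by their mean, which cannot increase this total. Hence the ratio in any equilibrium is in the limit at least $(2n-n^2)/(n+p^*(1-p^*))=\rho^*$.
\end{proof}

\appendix

\section{Appendix: Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lm:basic}]
Given $G$, let $Q^-(y)=q(G(y-))$ and $Q^+(y)=q(G(y))$. We first show that a school can win ties almost for free, an argument in the spirit of payoff security \cite{R}:
\begin{equation}\label{eq:ties}
\sup_{G'\in K_i}\int Q^-\,dG'=\sup_{G'\in K_i}\int Q^+\,dG'.
\end{equation}
Take a policy $G'$. At each atom $y$ of $G'$, the abilities of the students with grade $y$ have a density. Give the lowest $\epsilon$ fraction of them a separate grade. The others then have a grade $y'>y$, and $Q^-(y')\ge Q^+(y)$. Away from the atoms of $G'$, we have $Q^-=Q^+$ $G'$-almost everywhere. So the new policy earns at least $(1-\epsilon)\int Q^+dG'$ under $Q^-$, which proves \eqref{eq:ties}.

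Call the common value $b_i$. In the grading game $Q^-\le Q\le Q^+$, so a profile is an equilibrium exactly when each type earns at least $b_i$. In that case $\int Q\,dG\ge\int Q^+dG$. Since $Q<Q^+$ at every atom, $G$ has no atoms.

For existence, add noise $\epsilon Z$ to all grades, where $Z$ is standard normal. Let $G^\epsilon$ be the distribution function of the noisy grades, and put $Q_\epsilon(y)=\E\,q(G^\epsilon(y+\epsilon Z))$. The payoff $\int Q_\epsilon\,dG'$ is linear in $G'$ and jointly continuous in $G'$ and the profile. By the Fan--Glicksberg theorem \cite{F,G}, a correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point. Applied to best responses on $\prod_iK_i$, it gives an equilibrium of the noisy game. Its payoffs $v_i^\epsilon$ satisfy $\sum_i\lambda_iv_i^\epsilon=\int_0^1q$.

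Let $\epsilon\to0$ along a sequence on which the policies converge weakly to some $G_i$ and the payoffs converge to some $v_i$. Then $G^\epsilon\to G$ weakly, so $\liminf Q_\epsilon\ge Q^-$ pointwise. Fatou's lemma gives $v_i\ge b_i\ge\int Q\,dG_i$. The two outer terms have the same $\lambda$-weighted sum $\int_0^1q$. So equality holds for each $i$, and the limit is a grading equilibrium. This proves (a).

In (b), conditions (E1) and (E2) are immediate. A school may give all its students the grade $m_i$. So $v_i\ge Q(m_i)\ge q(t)$ whenever $x(t)<m_i$, which is (E3).

In (c), a school can give all but an arbitrarily small fraction of its students a grade above $m_i$. By (E1), $v_i\ge q(t)$ whenever $x(t)\le m_i$. With (E2), every signer of type $i$ has $q(t)=v_i$. Since $q$ is strictly increasing, the signers have mass zero. Therefore $v_i$ is the payoff of type $i$ in the grading game. Finally, (E1) gives $Q\ge Q^-$, so $v_i\ge b_i$.
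\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:threshold}]
Let $\rho=27/20$ and $\theta=x(u)$, let $c$ be as in Lemma~\ref{lm:disc}, and let $J=\frac45\int_0^{3/4}h(t,\theta)\,dt$. Since $\int_u^1x=\theta(1-u)+c$, we must show that
\begin{equation}\label{eq:goal}
J+\rho c\ \ge\ \frac{1-u^2}2-\rho\theta(1-u)+\frac25\Bigl(\frac34-u\Bigr)_+^2 .
\end{equation}
We use three lower bounds on $J$:
\begin{align}
J&\ge\tfrac25\bigl(\tfrac34-\theta\bigr)_+^2,\label{eq:J1}\\
J&\ge0.3551-0.4843\,\theta-0.195\,\theta^2-0.78\,c,\label{eq:J2}\\
J&\ge\tfrac{32}{35}\bigl(\tfrac34-\theta\bigr)_+^2-\tfrac47c\qquad\text{if }\theta\ge\tfrac12.\label{eq:J3}
\end{align}
Bound \eqref{eq:J1} follows from $h\ge(t-\theta)_+$.

For \eqref{eq:J2}, let $\sigma=t+1-\theta-2h$. Lemma~\ref{lm:disc} gives $\sigma^2\le2\theta^2+4c-(t-1+\theta)^2$. Since $\sigma\le\frac13+\frac34\sigma^2$,
\[
h\ge\frac{t+1-\theta}2-\frac16-\frac34(\theta^2+2c)+\frac38(t-1+\theta)^2 .
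\]
Integrating over $t\in[\frac1{10},\frac34]$ gives $J\ge0.35517-0.48425\,\theta-0.195\,\theta^2-0.78\,c$, which implies \eqref{eq:J2}.

For \eqref{eq:J3} we may assume $\theta\le\frac34$. By Lemma~\ref{lm:disc} and Cauchy--Schwarz,
\[
4(t-h)+3(1-\theta-h)\le5\sqrt{\theta^2+2c}\le5\theta+10c .
\]
So $h\ge(4t+3-8\theta-10c)/7$. Integrate over $[2\theta-\frac34,\frac34]$, which has length at most $\frac12$.

Each bound loses less than $\rho$ per unit of $c$. After substituting any of them into \eqref{eq:goal}, it therefore suffices to check the smallest possible $c$. By Jensen's inequality, $c\ge(\frac12-\theta)_+$.

\medskip\noindent\emph{Case 1: $\theta\le\frac12$ and $c=\frac12-\theta$.}
Move $\rho c$ to the right of \eqref{eq:goal} and drop the positive part. The right side is then at most
\[
0.05+(1.35\,\theta-0.6)u-0.1u^2\ \le\ R_1(\theta):=0.05+2.5\,(1.35\,\theta-0.6)_+^2 .
\]
For $\theta\le0.39$, \eqref{eq:J1} gives $J\ge0.05184>0.05=R_1(\theta)$. On $[0.39,0.5]$ the bound \eqref{eq:J2} is concave in $\theta$ and $R_1$ is convex, so we check the endpoints. At $0.39$ the bound exceeds $0.0507$ and $R_1=0.05$. At $0.5$ the bound is $0.0642$ and $R_1=0.0640625$.

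\medskip\noindent\emph{Case 2: $\theta\ge\frac12$ and $c=0$.}
Put $n=1-u$ and $N=1-\rho\theta$. The right side of \eqref{eq:goal} is $Nn-\frac{n^2}2+\frac25(n-\frac14)_+^2$. This is concave in $n$, and its maximum over $n\ge0$ is
\[
R_2(\theta):=\tfrac12N_+^2+2\bigl(N-\tfrac14\bigr)_+^2,
\]
which is convex in $\theta$. On $[0.5,0.525]$ we again compare with \eqref{eq:J2} at the endpoints. At $0.5$ the values are as in Case 1. At $0.525$ the bound exceeds $0.047$ and $R_2<0.046$.

For $\theta\ge0.525$ we use \eqref{eq:J3}. Note that $\frac12N_+^2=0.91125\,(\frac{20}{27}-\theta)_+^2$, that $0.91125<\frac{32}{35}$, and that $\frac{20}{27}<\frac34$. This settles $\theta\ge\frac59$, where $N\le\frac14$. On $[0.525,\frac59]$ it gives
\[
\tfrac{32}{35}\bigl(\tfrac34-\theta\bigr)^2-\tfrac12N^2\ \ge\ \tfrac{0.91}{108}\bigl(\tfrac{161}{108}-2\theta\bigr).
\]
This linear function dominates the convex function $2(N-\frac14)^2$ at both endpoints. At $0.525$ the first exceeds $0.0037$ and the second is below $0.0035$. At $\frac59$ the first is positive and the second is zero.
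\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:identical}]
Let $p\in[\frac12,p^*]$, and put
\[
w=1-p,\qquad s=\sqrt p,\qquad \rho=\frac2{1+s},\qquad \beta=\frac{\rho-1}w=\frac1{(1+s)^2}>0.29 .
\]
Under $M_{p,\eta}$ with small $\eta>0$, a fraction $p$ of the grades exceeds $\frac12$, and the grade $\frac12$ has probability zero. So Lemma~\ref{lm:structure} describes all equilibria. The same holds for honest grading, with $p=\frac12$.

At $\eta=0$, twice the total of the top mass $\phi$ of grades is
\[
g(\phi)=\phi+\min\{\phi(1-\phi),\,pw\}.
\]
For $p=\frac12$ this formula describes honest grading. For $\eta>0$ the total changes by $O(\eta)$, and it does not change at all when $\phi\le w-\eta$. So using $g$ changes the welfare of $O_\alpha$ by a factor $1+O(\eta)$, uniformly in $q$ and $\alpha$. It remains to prove $\OPT\le\rho W$ with $W$ computed from $g$.

Let $T(n)=2\int_{1-n}^1x$, and let $\nu$ be the image of the measure $dq(t)$ under $n=1-t$. Then
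\[
2(\rho W-\OPT)=\int\Delta\,d\nu,\qquad\text{where }\Delta(n)=\rho T(n)-2n+n^2 .
\]

If $\alpha=1$, then $T=g$. Where the minimum in $g(n)$ is $n(1-n)$, clearly $\Delta\ge0$. Elsewhere $\Delta=n^2-(2-\rho)n+\rho pw$. Its discriminant is nonpositive exactly when $2(1-s)(1+s)^2\ge1$, which holds for $p\in[\frac12,p^*]$.

If $\alpha<1$, the condition $q(\alpha w)=V(\alpha)$ says that $\int\sigma\,d\nu=0$, with $\sigma$ and $T$ as follows.
\[
\begin{array}{l|c|c}
\text{range of }n&\sigma(n)&T(n)\\\hline
n=1-\alpha v,\ 0\le v\le w&v&1-\alpha v^2\\
\alpha p<n<1-\alpha w&-p&n+\alpha pw\\
n=\alpha\phi,\ 0<\phi\le p&-\phi&\alpha g(\phi)
\end{array}
\]
It suffices to show that $\Delta-\Lambda\sigma\ge0$ for $\Lambda=\beta-\alpha w(\rho-\alpha)$. In the first range,
\[
\Delta-\Lambda\sigma=(w-v)\bigl(\beta+\alpha v(\rho-\alpha)\bigr)\ge0 .
\]
In the second range,
\[
\Delta-\Lambda\sigma=\Bigl(n-\frac s{1+s}\Bigr)^2+\alpha^2pw\ge0 .
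\]
In the third range, put $y=\phi+w\le1$ and $\kappa=p+\min\{1-\phi,\,pw/\phi\}$. Then
\[
\frac{\Delta-\Lambda\sigma}{\alpha\phi}=\alpha y+\frac\beta\alpha+\rho\kappa-2\ \ge\ \alpha y+\frac\beta\alpha+\kappa-2 .
\]
If $\phi\le w$, then $\kappa=2-y$. The last expression is then at least $\beta/\alpha-(1-\alpha)$, which is positive because $\beta>\frac14$.

If $\phi\ge w$, then $\kappa-1=w(1-y)/\phi$. Since $\phi\le py$ and $w/p\ge\frac13$, we get $\kappa\ge\frac23+\frac1{3y}$. By the AM--GM inequality the expression is at least
\[
\alpha y+\frac\beta\alpha+\frac1{3y}-\frac43\ \ge\ 3\Bigl(\frac\beta3\Bigr)^{1/3}-\frac43,
\]
which is positive because $\beta>64/243$.
\end{proof}

\section{Lower bound example for honest grading}\label{app:example}

This example proves the lower bound in Theorem~\ref{thm:honest}. All schools have mean $\frac12$, but they differ in the fraction of their students who are above the mean. For $\varphi\in[0,\frac\pi2]$ consider the nested sets of abilities
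\[
A(\varphi)=\Bigl[\frac{1-\sin\varphi}2,\ \frac12\Bigr]\cup\Bigl[\frac{1+\cos\varphi}2,\ 1\Bigr].
\]
The integral of $|a-\frac12|$ over each of the two intervals is $\frac18\sin^2\varphi$, so $A(\varphi)$ has mean $\frac12$. Its mass, and its mass above $\frac12$, are
\[
t(\varphi)=\frac{1+\sin\varphi-\cos\varphi}2,\qquad h(\varphi)=\frac{1-\cos\varphi}2 .
\]
These values give equality in Lemma~\ref{lm:disc} with $\theta=\frac12$ and $c=0$.

\paragraph{Schools}
Let $K$ be a large multiple of $3$, let $\varphi_k=k\pi/(2K)$, and let $\epsilon>0$ be small. Type $k\in\{1,\dots,K\}$ has density $1-\epsilon$ on $A(\varphi_k)\setminus A(\varphi_{k-1})$. Type $0$ has density $\epsilon$ on $[0,1]$. Let $p_k$ be the fraction of type $k$ with ability above $\frac12$. Since $dh/dt=\sin\varphi/(\sin\varphi+\cos\varphi)$ is increasing, $0<p_1<\dots<p_K<1$. For large $K$ we have $p_1<\frac13$.

\paragraph{Outcome}
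Type $0$ waits and takes the bottom $\epsilon/2$ and the top $\epsilon/2$ of the ranks. Types $1,\dots,K$ sign early and take consecutive blocks of the remaining ranks, in this order. The waiting students have all abilities in $[0,1]$, so $Q$ is determined by the second stage: $Q(a)=q(\epsilon a)$ for $a<\frac12$, and $Q(a)=q(1-\epsilon+\epsilon a)$ for $a>\frac12$.

\paragraph{Jobs}
Choose a continuous, strictly increasing $q$ with $q(\epsilon/2)=p_1+\epsilon$ and with $q\ge p_k+\epsilon$ on block $k$. On $[0,\epsilon/2]$ keep $q$ close to zero until just before the right endpoint, so that $v_k\le p_k+\epsilon$ for all $k\ge1$. Subject to these requirements, let $q$ converge as $\epsilon\to0$ to $p_k$ on block $k$ for $k\le2K/3$, and to $1$ on the later blocks.

Conditions (E1) and (E2) hold by construction. Condition (E3) concerns only type $0$. It holds for small $\epsilon$, because $v_0\ge\frac12q(1-\epsilon/2)\to\frac12$, while $x(t)<\frac12$ implies $q(t)\le p_1+\epsilon$.

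\paragraph{Welfare}
Let $\epsilon\to0$ and then $K\to\infty$. Put $\tau=t(\pi/3)=(1+\sqrt3)/4$. Then $x\to\frac12$, while $q$ converges to $dh/dt$ on $(0,\tau)$ and to $1$ on $(\tau,1)$. Since $h(\pi/3)=\frac14$,
\[
W\to\frac12\Bigl(\frac14+1-\tau\Bigr)=\frac{4-\sqrt3}8,\qquad
\OPT\to\int_0^{\pi/3}t(\varphi)\,\frac{\sin\varphi}2\,d\varphi+\frac{1-\tau^2}2=\frac{13-3\sqrt3}{32}+\frac\pi{24}.
\]
The ratio tends to $(39-9\sqrt3+4\pi)/(12(4-\sqrt3))\approx1.322$. \qed

\end{document}
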